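# The Constraint Types That Cause Ineradicable Spurious Predictions in Single-Region Qualitative Simulation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yılmaz and Say (2006) showed that no qualitative simulator is both sound and complete on single-region models built from the addition, constancy, derivative, and multiplication constraints. We determine, for each of the 128 sets of QSIM's seven basic constraint types, whether such a simulator exists for single-region models. The task is the one they specify: list the tree of genuine behaviors, and stop if it is finite. Variables are continuously differentiable and finite-valued, quantity spaces are fixed, and limits at infinity are not represented. The derivative constraint alone makes this task impossible, even when only signs are represented. So does either monotonic function constraint together with either addition or multiplication. For every set containing none of these combinations, a sound and complete simulator exists.

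## 1. Introduction

Sound and complete simulation is impossible with the full vocabulary of QSIM (Say & Akın, 2003). It stays impossible within one operating region when *add*, *constant*, *derivative*, and *mult* are all available (Yılmaz & Say, 2006, Theorem 8). That theorem covers 8 of the 128 sets of basic constraint types, and we settle the other 120. Throughout, we consider single-region models with continuously differentiable real variables, fixed quantity spaces, and no limits at infinity. We first show that three of the four types in the earlier theorem can be dropped, since *derivative* suffices by itself. We then find a second cause of incompleteness: a monotonic function constraint combined with *add* or *mult*. Finally, we prove that there is no third cause. A sound and complete simulator exists exactly when the permitted types are contained in {*add*, *mult*, *minus*, *constant*} or in {$M^+$, $M^-$, *minus*, *constant*}.

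## 2. Background

Since we prove existence as well as impossibility, we need an exact description of the correct output, which Subsection 2.1 provides. Subsection 2.2 reviews earlier work, and Subsection 2.3 states what a simulator must do.

### 2.1 Qualitative Simulation

We use the terminology of QSIM (Kuipers, 1994). A *model* has finitely many variables and constraints of the types in Table 1. A *vocabulary* is a set of these types. All our models have a single operating region, so each constraint holds at all times.

| CONSTRAINT NAME | MEANING |
|---|---|
| add | $X+Y=Z$ |
| constant | $X'=0$, optionally at a named landmark |
| derivative | $X'=Y$ |
| $M^+$ | $Y=f(X)$ for some $C^1$ function $f$ on an interval, with $f'>0$ |
| $M^-$ | the same, with $f'<0$ |
| minus | $X=-Y$ |
| mult | $X\times Y=Z$ |

Table 1: The Seven Constraint Types

Each variable has a *quantity space*, a fixed finite ordered list of symbols, called *landmarks*, that includes 0. Its ends may be $\pm\infty$, which are never attained, and a finite end may be declared unreachable. The *magnitude* of a variable is the landmark, or the interval between adjacent landmarks, at which it lies. Its *direction* (*inc*, *std*, or *dec*) is the sign of its derivative. A *state* gives the magnitude and direction of every variable. A constraint other than *derivative* may carry *correspondences*, which are tuples of finite landmarks required to satisfy it. An *input* is a model together with an initial state.

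A *run* consists of real values for the finite landmarks, a function for each monotonic constraint, and a $C^1$ function of time for each variable. Time ranges over $[t_0,\infty)$ or over $[t_0,t_1]$ with $t_1>t_0$. These data must respect the quantity spaces, constraints, and correspondences. The *distinguished times* are the ends of the time interval and the times near which the state is not constant. A bounded interval may contain only finitely many of them.

A state is *terminal* if some variable is at a reachable end of its quantity space and directed outward. A *solution* is a run that starts in the initial state and either lasts forever or ends in a terminal state. Its *behavior* is the alternating sequence of its states at and between the distinguished times. No limit state for $t=\infty$ is appended. The *behavior tree* of an input has the nonempty finite prefixes of these behaviors as its nodes. Any other prediction is *spurious*.

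### 2.2 Related Work on Soundness and Incompleteness

Kuipers (1986) proved that QSIM is *sound*, in that it misses no genuine behavior, but not *complete*, since it also predicts spurious ones. Say and Akın (2003) used Hilbert's Tenth Problem to show that no program has both properties. Yılmaz and Say (2006) obtained the same conclusion for several small vocabularies with operating region transitions, and proved the single-region theorem quoted above. We know of no later reduction of that theorem's vocabulary. Taşdemir and Say (2007) studied a different question, namely whether one simulator can remove all provably spurious predictions.

Our first reduction shares with those of Say and Akın and of Yılmaz and Say the use of the zeros of a sine to select integers, an idea going back to Richardson (1968). Its models are linear differential equations, for which related results are known. Ouaknine, Pouly, Sousa-Pinto, and Worrell (2019) proved undecidability for products of exponentials of several matrices, which amounts to switching between equations. Karimov, Kelmendi, Ouaknine, and Worrell (2024) used the times at which a linear system meets a hyperplane as Diophantine unknowns, as we do. Their time is discrete, and their polynomial is built into an algebraic set of initial points. Here both integrality and arithmetic must come from one continuous system, of which only the initial signs are given.

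Our positive results use classical real algebraic geometry (Bochnak, Coste, & Roy, 1998). Fernando (2025) treats the related problem of drawing Nash curves through prescribed points of a semialgebraic set. Our curves must also preserve the direction of every coordinate.

### 2.3 Requirements for a Sound and Complete Qualitative Simulator

We adopt the specification of Yılmaz and Say (2006, Section 2.3). On every input over its vocabulary, a *sound and complete simulator* eventually prints each node of the behavior tree, after its parent, and prints no other node. If the tree is finite, the simulator stops. If the tree is empty, it reports that the input is inconsistent.

Their proofs contradict the last requirement. Our Theorem 1 instead uses the requirement on finite trees, and Theorem 4 uses only the requirement that exactly the genuine nodes be printed.

## 3. New Incompleteness Results for Qualitative Simulators

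Subsection 3.1 treats models containing only *derivative* constraints. Subsection 3.2 treats models containing none.

### 3.1 The Derivative Constraint Alone

#### 3.1.1 Hilbert's Tenth Problem

No algorithm decides whether a polynomial $P(x_1,\dots,x_n)$ with integer coefficients has an integer zero (Matiyasevich, 1993). Since $2xy=(x+y)^2-x^2-y^2$, auxiliary real unknowns let us rewrite $P=0$ as a conjunction of equations of the forms $z=1$, $x+y=z$, and $z=x^2$.

#### 3.1.2 Sound and Complete QSIM with Only Derivatives Solves Hilbert's Tenth Problem

**Theorem 1:** No sound and complete simulator exists for the vocabulary {*derivative*}. This holds even on inputs in which every quantity space is $(-\infty,0,\infty)$, each of the $N$ variables has exactly one constraint specifying its derivative, and the behavior tree is nonempty with no behavior longer than $6N+2$ states.

We represent numbers by the times at which variables vanish. The models are assembled from the fragments in Table 2. The initial signs determine the initial directions.

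| CONSTRAINTS | INITIAL SIGNS | CONCLUSIONS |
|---|---|---|
| $Z'=Z,\ C'=Z$ | $Z=0,\ C>0$ | $C$ is a positive constant |
| $E'=E$ | $E>0$ | $E$ is a positive multiple of $e^t$ |
| $X'=X_1,\ X_1'=X_2,\ X_2'=X$ | all positive | $X'''=X$; all three increase and stay positive |
| $T_a'=C$, for each unknown $a$ | $T_a<0$ | $T_a$ vanishes exactly once |
| $V'=G,\ W'=V$, for each probe | $V<0<W$ if $G\in\{C,E,X\}$; $W<0<V$ if $G=T_o$ | see text |

Table 2: Model Fragments for Theorem 1

We identify each unknown $a$ with the time at which its *marker* $T_a$ vanishes. One unknown, $o$, serves as the origin, and we shift the time axis so that $o=0$. Thus $T_o=Ct$.

For $G\in\{C,T_o,E,X\}$ and times $r,m,s$, put
$$R_G(r,m,s)=F(s)-F(r)-(s-r)F'(m),\qquad\text{where }F''=G.$$
This does not depend on the choice of $F$. A *probe* for this quantity is a fresh pair $V,W$ as in Table 2. It is *aligned* if $V(m)=0$ and $W(r)=0$. Taking $F=W$ shows that an aligned probe has $W(s)=R_G(r,m,s)$.

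A *test* is a Boolean combination of comparisons between unknowns and statements $R_G(r,m,s)=0$. Its model has a marker for each unknown and a probe for each such statement. A behavior is *accepting* if all markers vanish, all probes are aligned, and the test is true. Acceptance can be checked by inspection, because a behavior shows the order in which the markers vanish and the sign of every variable at those times.

**Lemma 2:** With auxiliary unknowns, tests can express every homogeneous linear equation or inequality with rational coefficients, and also the relation $d^2=uz$. Only probes on $C$ and $T_o$ are needed.

**Proof:** Taking $F=Ct^2/2$ and $F=Ct^3/6$ gives
$$R_C(r,m,s)=\tfrac C2(s-r)(r+s-2m),\qquad R_{T_o}(r,m,s)=\tfrac C6(s-r)(r^2+rs+s^2-3m^2).$$
Thus $m$ is the midpoint of $r$ and $s$ exactly when either $r=m=s$, or $r\ne s$ and $R_C(r,m,s)=0$. The equation $a+b=c$ says that $a,b$ have the same midpoint as $0,c$. Clearing denominators and naming partial sums gives all the linear relations.

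For the last relation, introduce
$$m=\tfrac z2+\tfrac u6,\qquad r=\tfrac z2-\tfrac u6-d,\qquad s=\tfrac z2-\tfrac u6+d.$$
Then $r^2+rs+s^2-3m^2=d^2-uz$. For $d\ne0$, the relation is therefore $R_{T_o}(r,m,s)=0$. For $d=0$, it says that $u=0$ or $z=0$. □

It remains to recognize integers. A variable that kept oscillating would make the tree infinite. The oscillation in $X$ is hidden under a growing exponential, but probes can still measure it. Let $\kappa=2\pi/\sqrt3$, so that $3.6<\kappa<3.63$. Write $\Phi(a)=R_X(a,a+\delta,a+u)$, and consider the conditions
$$0<\delta<\tfrac23u,\qquad R_E(0,\delta,u)=0,\qquad \Phi(0)=\Phi(u)=0,\qquad\Phi(u/2)\ne0.\tag{1}$$

**Lemma 3:** If (1) holds, then $u=\kappa$, and $\Phi(a)=0$ exactly when $a/u$ is an integer. Conversely, there is a $\delta$ such that, for every $t_0<0$, (1) holds with $u=\kappa$ for some $X$ having the initial signs of Table 2.

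**Proof:** The condition on $R_E$ says that $e^\delta=(e^u-1)/u$. Given this, $\delta<2u/3$ is equivalent to
$$e^{u/3}-e^{-2u/3}<u.\tag{2}$$
Let $\omega=e^{2\pi i/3}=-\frac12+i\frac\pi\kappa$. The solutions of $X'''=X$ are $X=Ae^t+\operatorname{Re}(Be^{\omega t})$, with $A$ real and $B$ complex. The first term contributes $Ae^a(e^u-1-ue^\delta)=0$ to $\Phi(a)$. Hence
$$\Phi(a)=\operatorname{Re}\big(B\omega^{-2}\chi\,e^{\omega a}\big),\qquad \chi=e^{\omega u}-1-u\omega e^{\omega\delta}.$$

Assume (1). As $\Phi(0)=0$ and $\Phi(u/2)\ne0$, the function $\Phi$ is a nonzero multiple of $e^{-a/2}\sin(\pi a/\kappa)$. Its zeros are the integer multiples of $\kappa$, and $u$ is a positive one. For $u\ge7$ we have $e^{u/3}>u+1$, which contradicts (2). So $u=\kappa$.

Conversely, take $u=\kappa$ and $e^\delta=(e^\kappa-1)/\kappa$. Then (2) holds, since $e^{\kappa/3}<e^{1.21}<3.6$. Also $\delta>\kappa/2$, since $\sinh(\kappa/2)>\kappa/2$. The number $e^{\omega\kappa}$ is real, so
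$$\operatorname{Im}\chi=-\kappa e^{-\delta/2}\sin\left(\tfrac{2\pi}3+\tfrac{\pi\delta}\kappa\right).$$
The angle lies between $7\pi/6$ and $4\pi/3$, and therefore $\chi\neq0$. Choose $A=1$ and $B=i\varepsilon\omega^2/\chi$. This gives $\Phi(a)=-\varepsilon e^{-a/2}\sin(\pi a/\kappa)$, which satisfies (1). For small $\varepsilon>0$, the values of $X,X',X''$ at $t_0$ are positive. □

**Proof of Theorem 1:** Given $P$, use Lemma 2 to form a test that expresses (1) together with
$$\Phi(a_1)=\dots=\Phi(a_n)=0,\qquad P(a_1/u,\dots,a_n/u)=0.$$
The last condition is expressible because, when a time $a$ represents $a/u$, the three forms in Subsection 3.1.1 become linear equations and relations $d^2=uz$.

The model of this test is a linear system, so any initial values with the prescribed signs extend to all $t\ge t_0$. The variable $Z$ is identically zero. Every other variable has an everywhere positive derivative of some order between 0 and 3, so by Rolle's theorem it has at most three zeros. Each direction is the sign of a variable. There are thus at most $3N$ distinguished times after $t_0$. The tree is nonempty and finite, with the stated bound.

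If some behavior is accepting, Lemma 3 shows that $(a_1/u,\dots,a_n/u)$ is an integer zero of $P$.

Conversely, suppose that $P$ has an integer zero $(x_1,\dots,x_n)$. Take $u$ and $\delta$ from Lemma 3, put $a_i=x_iu$, and give the auxiliary unknowns their intended values. Set $C=1$, $E=e^t$, and $T_a=t-a$. The aligned probes on $C$ are polynomials $V,W$ of degrees 1 and 2, and those on $T_o$ have degrees 2 and 3. All have positive leading coefficients. Choose $t_0$ below all the unknowns and all real zeros of these polynomials. The markers and these probes then have the required initial signs.

Now choose $X$ by Lemma 3, and align the probes on $E$ and $X$. Each of these has $t_0<r<m$ and $G>0$. Hence $V<0$ on $[t_0,m)$, and $W(t_0)=-\int_{t_0}^rV>0$. We have obtained a solution with an accepting behavior.

A sound and complete simulator would print the finite tree and stop. Searching its output for an accepting behavior would decide whether $P$ has an integer zero, which is impossible. □

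The proof does not depend on letting variables grow forever. We may add a variable $H$ with $H'=C$, a negative initial value, and quantity space $(-\infty,0]$. Every solution then ends in finite time, and the argument goes through with the zero of $H$ placed after all the unknowns.

### 3.2 Monotonic Functions with One Arithmetic Operation

#### 3.2.1 Two-Counter Machines

A two-counter machine has locations $1,\dots,\ell$, with $\ell>1$, and counters $n_2,n_3$ holding natural numbers. Each location $i<\ell$ carries one of the following instructions, where $b\in\{2,3\}$:

- *inc*$(b,j)$: increase $n_b$ by one and go to $j$.
- *test*$(b,j,k)$: if $n_b=0$, go to $j$; otherwise decrease $n_b$ by one and go to $k$.

The machine starts at location 1 with both counters zero, and halts on reaching $\ell$. Halting is undecidable (Minsky, 1967), so the nonhalting machines cannot be enumerated. We will also use Minsky's encoding of counters as exponents of primes.

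#### 3.2.2 Sound and Complete QSIM with Monotonic Functions and Arithmetic Enumerates the Nonhalting Machines

**Theorem 4:** No sound and complete simulator exists for any of the vocabularies {*add*, $M^+$}, {*add*, $M^-$}, {*mult*, $M^+$}, and {*mult*, $M^-$}. This holds even if the simulator is never required to stop.

The function in a monotonic constraint stays the same throughout a run. A behavior that visits the same values several times can therefore impose functional equations on it.

Let $\mathcal G$ be the set of $C^1$ functions $f$, each defined on some interval $[0,\varepsilon]$, with $f(0)=0$ and $f'>0$. We identify functions that agree near 0, so $\mathcal G$ is closed under addition and composition. A *functional system* is a finite list of conditions of types (a)–(d) in Table 3 on unknown members of $\mathcal G$. Each condition must hold for all sufficiently small $x>0$.

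| GROUP | DEVICES 1, 2, 3 | DIFFERENCE VARIABLES |
|---|---|---|
| (a) $f(x)=x$ | $f$ | $O_1-I_1$ |
| (b) $f(x)+g(x)=h(x)$ | $f,g,h$ | $I_1-I_2,\ \ I_1-I_3,\ \ (O_1+O_2)-O_3$ |
| (c) $f(g(x))=h(x)$ | $f,g,h$ | $I_1-O_2,\ \ I_2-I_3,\ \ O_1-O_3$ |
| (d) $f'(x)>1$ | $f$ | $O_1-I_1$ |
| link | master, copy | $I_1-I_2,\ \ O_1-O_2$ |

Table 3: Conditions and the Model Fragments That Check Them

**Lemma 5:** From a functional system one can compute an input over {*add*, $M^+$} and a sequence of states $\sigma$ such that $\sigma$ is a node of the behavior tree exactly when the system is solvable.

**Proof:** A *device* is a pair of variables $I,O$ with an $M^+$ constraint $O=f(I)$. Introduce a *master* device for each unknown function, and a separate *copy* for each of its occurrences in a condition. A *group* is either the set of copies belonging to one condition, or a *link* formed by a master and one of its copies. Two groups share at most one device. For each group, define the sums and differences of Table 3 by *add* constraints.

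All quantity spaces are $(-\infty,0,\infty)$, and all these variables start at $\langle0,std\rangle$. We add an unconstrained clock, which is positive and increasing throughout $\sigma$, so that no state of $\sigma$ is an equilibrium.

An *excursion* is the sequence of values
$$\langle(0,\infty),inc\rangle,\quad\langle(0,\infty),std\rangle,\quad\langle(0,\infty),dec\rangle,\quad\langle0,std\rangle.$$
To *rest* is to have the value $\langle 0,std\rangle$ four times. After the initial state, $\sigma$ has one phase of four states for each group $\Gamma$, defined as follows.

- The variables of the devices in $\Gamma$ make excursions, and those of all other devices rest.
- A sum $O_1+O_2$ makes an excursion if a summand does, and otherwise rests.
- Every difference of type (a) rests, and every difference of type (d) behaves like its $I_1$.
- The remaining differences of $\Gamma$ rest.
- Each remaining difference of another group has at most one moving term. It behaves like that term, with signs reversed if the term is subtracted. It rests if no term moves.

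Suppose that a run exhibits $\sigma$. Every device starts at $(0,0)$ and its input becomes positive, so its function belongs to $\mathcal G$. In the first interval of a phase, the inputs of the group sweep a right neighborhood of 0. The link phases therefore make each copy agree with its master near 0, and the phases of types (a)–(c) give the corresponding identities. In a phase of type (d), we have $I_1'>0$ and $(f'(I_1)-1)I_1'>0$, which gives (d). The masters' functions solve the system.

Conversely, take a solution of the system and a sufficiently small $\varepsilon>0$. Let each phase last $\pi$ time units, and put $s=\varepsilon\sin^2(t-t_0)$. Set the inputs of the active group to $s$, except that $I_1=g(s)$ in type (c). Set all other inputs to zero. During a phase, each variable other than the clock is $F(s)$, where $F(0)=0$ and either $F\equiv0$ or $F'$ has a fixed nonzero sign on $(0,\varepsilon]$. These signs are the ones listed above. The phases join in $C^1$ fashion because $s=s'=0$ at their ends. Keeping all devices at zero afterwards gives a solution whose behavior begins with $\sigma$. □

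**Lemma 6:** Given finitely many $C^1$ functions $g$ on $(0,\varepsilon]$, there is a $C^1$ function $w$ on $[0,\varepsilon]$ with $w(0)=w'(0)=0$ and $w'(x)>0$ for $x>0$, such that each $wg$ extends to a $C^1$ function whose value and derivative at 0 are zero.

**Proof:** Let $M(x)$ be 1 plus the largest value of $|g|+|g'|$ on $[x,\varepsilon]$ among the given functions. Then $M$ is continuous and nonincreasing. Put $w(x)=\int_0^x y/M(y)\,dy$. We have $w'=x/M$ and $w\le x^2/M$. Hence $|wg|\le x^2$ and $|(wg)'|\le x+x^2$. □

**Lemma 7:** From a two-counter machine one can compute a functional system that is solvable exactly when the machine does not halt.

**Proof:** By naming subterms, conditions (a)–(c) can express any identity between terms built from $x$ and unknowns by addition and composition. We first obtain products. Introduce an unknown $q$ with
$$q(2x)+2x=4q(x),\qquad q(3x)+6x=9q(x),\qquad q'(x)>1.$$
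Near 0, the continuous function $(q(x)-x)/x^2$ is invariant under scaling by 2 and by 3. It extends to a continuous function on $(0,\infty)$ with both invariances, which is constant because $\log2/\log3$ is irrational. The solutions are therefore exactly $q(x)=x+cx^2/2$ with $c>0$. For terms $f,g$ we have
$$c\,fg=q(f+g)-q(f)-q(g).$$
Any identity $\sum\pm f_ig_i=0$ can now be expressed: multiply by $c$, substitute, and move the negative terms to the other side.

We use predicates $S,N,Z_2,Z_3,L_1,\dots,L_\ell$ on small positive numbers, subject to the rules in Table 4.

| RULES | PURPOSE |
|---|---|
| $S(x)\Rightarrow H(x)$, for $H=N,Z_2,Z_3,L_1$ | starting points |
| $N(2x)\Rightarrow N(x)$; $\ N(3x)\Rightarrow N(x)$ | valid counter contents |
| $Z_2(3x)\Rightarrow Z_2(x)$; $\ Z_3(2x)\Rightarrow Z_3(x)$ | an empty counter |
| $L_i(bx)\Rightarrow L_j(x)$ | *inc*$(b,j)$ at $i$ |
| $L_i(x)\wedge Z_b(x)\Rightarrow L_j(x)$; $\ L_i(x)\wedge N(bx)\Rightarrow L_k(bx)$ | *test*$(b,j,k)$ at $i$ |

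Table 4: Rules Describing a Two-Counter Machine

Each predicate $H$ is represented by the zero set of a function $\varphi_H$. A rule $A(\alpha x)\wedge B(\beta x)\Rightarrow H(\gamma x)$ becomes
$$w(x)\,\varphi_H(\gamma x)=K(x)\big(\varphi_A(\alpha x)+\varphi_B(\beta x)\big),\tag{3}$$
with a new function $K$ for each rule. The term $\varphi_B$ is omitted if there is only one premise. We also require
$$w'(x)>0,\qquad\varphi_S(5x)+125\varphi_S(x)=0,\qquad\varphi_{L_\ell}(x)=x.\tag{4}$$
Write each of $w$, $K$, and $\varphi_H$ as an unknown member of $\mathcal G$ minus $x$. By the preceding paragraph, (3) and (4) then translate into a functional system.

Suppose that this system is solvable. Since $w(x)>0$ for $x>0$, the zero sets obey the rules for all small $x>0$. By (4) and the intermediate value theorem, $\varphi_S$ has arbitrarily small positive zeros. Fix a sufficiently small one, $x_0$. The first three rows of Table 4 make $N$ true at every point $x_02^{-n_2}3^{-n_3}$, and $Z_b$ true at those with $n_b=0$. By induction on the computation, $L_i$ holds at $x_02^{-n_2}3^{-n_3}$ whenever the machine reaches $(i,n_2,n_3)$. But $\varphi_{L_\ell}$ has no positive zero, so the machine does not halt.

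Conversely, suppose that it does not halt. Interpret $N$ as the set of numbers $5^{-m}2^{-n_2}3^{-n_3}$ with $m,n_2,n_3\ge0$. Let $Z_b$ be the subset with $n_b=0$, and let $S=Z_2\cap Z_3$. Let $L_i$ be the subset for which the machine reaches $(i,n_2,n_3)$. By unique factorization, all the rules hold for $0<x\le1/3$. The set $L_\ell$ is empty, and none of the sets accumulates in $(0,1]$.

Take $\varphi_S(x)=x^3\sin(\pi\log_5x)$ and $\varphi_{L_\ell}(x)=x$. For every other $H$, choose a smooth $\psi_H\ge0$ on $(0,1]$ whose zeros are exactly the points of $H$, each of order two. Put $\varphi_H=w_0\psi_H$, where $w_0$ comes from Lemma 6.

For each rule, consider the quotient
$$\frac{\varphi_H(\gamma x)}{\varphi_A(\alpha x)+\varphi_B(\beta x)}.$$
If the premise is $S$, the denominator is smooth with simple zeros. Otherwise its summands are nonnegative, so it vanishes only at points $x_*$ where all premises hold. Near such a point it is $(x-x_*)^2$ times a positive $C^1$ function. In both cases the rule ensures that, near each zero $x_*$ of the denominator, the numerator is $(x-x_*)^2$ times a $C^1$ function. The quotient therefore extends to a $C^1$ function on $(0,1/3]$.

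Apply Lemma 6 to these quotients to get $w$, and let each $K$ be $w$ times its quotient. Then (3) and (4) hold. Each of $w,K,\varphi_H$ is $C^1$, vanishes at 0, and has derivative 0 or 1 there. Adding $x$ to it gives a member of $\mathcal G$, as required. □

**Proof of Theorem 4:** Given a machine, run the simulator on the input supplied by Lemmas 7 and 5. It prints $\sigma$ exactly when the machine does not halt. This would enumerate the nonhalting machines, so no simulator exists for {*add*, $M^+$}.

To pass to $M^-$, replace each $M^+$ constraint by two $M^-$ constraints through a new variable, which behaves in $\sigma$ like $-I$. The composition of the two functions has positive derivative. In the other direction, the new variable can be taken equal to $-I$.

To pass to *mult*, replace every *add* by *mult*. Give each variable $Y$ other than the clock a positive landmark $l_Y$, and start it there. In $\sigma$, replace its negative, zero, and positive magnitudes by $(0,l_Y)$, $l_Y$, and $(l_Y,\infty)$. Exponentiation turns a solution exhibiting the old sequence into one exhibiting the new sequence. Conversely, on the part of a run that exhibits the new sequence, the functions $\log(Y/l_Y)$ exhibit the old one. They satisfy the *add* constraints because the initial values $l_Y$ satisfy the *mult* constraints. Both transformations preserve monotonic constraints. □

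## 4. New Completeness Results for Qualitative Simulators

We now construct simulators for all remaining vocabularies. Subsection 4.1 reduces the task to two questions about runs of finite duration. Subsections 4.2 and 4.3 answer them, and Subsection 4.4 collects the results.

### 4.1 Simulation without Derivative Constraints

A sequence $P_0Q_1P_1\dots Q_kP_k$, with $k\ge1$, is *realizable* if some run has state $P_j$ at $t_j$ and state $Q_j$ throughout $(t_{j-1},t_j)$, for some $t_0<\dots<t_k$. These times need not be distinguished. A sequence ending in $Q_k$ is realizable if some $P_k$ completes it to a realizable sequence.

**Lemma 8:** Suppose that a vocabulary omits *derivative*. Suppose also that, given a model, one can enumerate its realizable sequences and decide whether a sequence $P_0Q_1$ is realizable. Then the vocabulary has a sound and complete simulator.

**Proof:** Without *derivative*, the constraints remain satisfied when all variables are composed with the same $C^1$ change of time.

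Call a sequence *proper* if it begins with the initial state $P_0$ and no internal time-point state equals both its neighbors. A proper realizable sequence ending in an interval state is a behavior, since $[t_0,t_k)$ can be stretched to $[t_0,\infty)$. So is one ending in a terminal time-point state. Every node of the tree is a prefix of a sequence of one of these two kinds. We can therefore enumerate the tree, printing parents first.

To know when to stop, first test all sequences $P_0Q$. There are three cases.

1. None is realizable. Then the tree is empty.
2. Some realizable $Q$ has a moving variable. A change of time that enters this interval and then oscillates within it forever gives an infinite behavior. The tree is infinite, and we run the enumeration.
3. The only realizable $Q$ has all directions *std*, so that $Q=P_0$. If a solution had a second distinguished time, its state there would be $P_0$ by continuity, and the next interval would contain a moving variable. Starting the run at that time would put us in case 2. Hence the tree has the single behavior $P_0Q$, which we print before stopping. □

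Both constructions below use cubic interpolation. On an interval of length $\lambda$, the cubic with end values $p_0,p_1$ and end derivatives $v_0,v_1$ has derivative
$$(1-u)^2v_0+2u(1-u)\left(\frac{3(p_1-p_0)}\lambda-v_0-v_1\right)+u^2v_1\tag{5}$$
at the point a fraction $u$ of the way along. The three weights are nonnegative and sum to 1.

### 4.2 Arithmetic Constraints

**Theorem 9:** The vocabulary {*add*, *mult*, *minus*, *constant*} has a sound and complete simulator.

We will show that every realizable sequence has a semialgebraic realization. A set is *semialgebraic* if it is defined by a Boolean combination of real polynomial inequalities. A function is semialgebraic if its graph is, and is *Nash* if it is also analytic. We use four published facts.

- The first-order theory of the ordered field of real numbers is decidable (Tarski, 1951).
- A semialgebraic function on $(0,\varepsilon)$ is monotone near 0, and its derivative, if it exists, is semialgebraic (Bochnak et al., 1998).
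- A semialgebraic set is a finite disjoint union of Nash submanifolds, each Nash diffeomorphic to an open cube or a point (Bochnak et al., 1998). We call these *cells*.
- Given finitely many nonzero polynomials $g$ on $\mathbb R^m$, there are a nonsingular real algebraic variety $M$ and a proper surjective regular map $\rho:M\to\mathbb R^m$ with the following property. Each point of $M$ is the center of Nash coordinates $z$ in which every $g\circ\rho$ is a monomial $z^\alpha$ times a nowhere zero analytic function. This is resolution of singularities applied to the product of the polynomials (Hironaka, 1964; Bierstone & Milman, 1997).

**Lemma 10:** For every semialgebraic $S\subseteq\mathbb R^m$ there is an $\varepsilon>0$ with the following property. For each $a\in S$ with $|a|<\varepsilon$, there is a Nash arc $\gamma:[0,1]\to\mathbb R^m$ from 0 to $a$ such that, for all $u\in(0,1]$ and all $i$,
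$$\gamma(u)\in S,\qquad \operatorname{sign}\gamma_i'(u)=\operatorname{sign}a_i.$$

**Proof:** Apply resolution to the coordinate functions and the nonzero polynomials defining $S$. Around each point of $\rho^{-1}(0)$, choose a coordinate ball on which each of them has the form $z^\alpha e(z)$, with $|z\cdot\nabla e(z)|<|e(z)|$. Since $\rho$ is proper and surjective, every sufficiently small $a$ equals $\rho(z)$ for some $z$ in one of these balls.

Put $\gamma(u)=\rho(uz)$. Every defining polynomial keeps its sign for $0<u\le1$, so $\gamma(u)\in S$. A coordinate function vanishes at the center of the ball, so its monomial has degree $d\ge1$. Its derivative along the arc is
$$u^{d-1}z^\alpha\big(d\,e(uz)+uz\cdot\nabla e(uz)\big).$$
This has the sign of $z^\alpha e(z)=a_i$. □

For a semialgebraic $A\subseteq\mathbb R^n$ and $p,v\in\mathbb R^n$, define
$$S(A,p,v)=\{(\theta,y,w):\ \theta>0,\ \ p+y\in A,\ \ y=\theta(v+w)\}.$$
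Lemma 10 has the following consequence.

$(*)$ *For every sufficiently small $(\theta_1,y_1,w_1)\in S(A,p,v)$, there is a semialgebraic $C^1$ curve on $[0,\theta_1]$ from $p$ to $p+y_1$ with initial derivative $v$. On $(0,\theta_1]$ it lies in $A$, and its derivative has the signs of $y_1$.*

Indeed, $\theta$ has positive derivative along the arc of Lemma 10, so we can use it as the parameter and take the curve $p+y(\theta)$. As $\theta\to0$, we have $y(\theta)/\theta=v+w\to v$. Each coordinate of $y'$ has a possibly infinite limit, being semialgebraic. By the mean value theorem, this limit is the corresponding coordinate of $v$. So the curve is $C^1$ at 0.

**Lemma 11:** Over the vocabulary of Theorem 9, every realizable sequence is realized by a run whose variables are semialgebraic functions of time.

**Proof:** Take a realizing run $x(t)$, and keep its landmark values and its times $t_j$. Fix an interval $J=[t_{j-1},t_j]$, and let $s$ be the vector of directions in its interior. Let $A$ be the algebraic set defined by the arithmetic constraints and by fixing the coordinates that are steady on $J$. It suffices to find a semialgebraic $C^1$ curve in $A$ on $J$ with the same end values and end derivatives as $x$, and with directions $s$ in the interior. Each coordinate then covers the same values as before, so the magnitudes are preserved.

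Partition $A$ into cells. Fix $\tau\in J$, and put $p=x(\tau)$ and $v=x'(\tau)$. For $h>\tau$ in $J$, the point
$$\left(h-\tau,\ \ x(h)-p,\ \ \frac{x(h)-p}{h-\tau}-v\right)\tag{6}$$
belongs to $S(\Sigma,p,v)$, where $\Sigma$ is the cell containing $x(h)$. It tends to 0 as $h\to\tau$. Apply $(*)$ to each of the finitely many cells, and argue symmetrically to the left of $\tau$. We obtain $\delta(\tau)>0$ such that, for $h\in J$ with $0<|h-\tau|<\delta(\tau)$, the part of $x$ between $\tau$ and $h$ has a semialgebraic $C^1$ replacement with the same end values. The replacement has derivative $x'(\tau)$ at $\tau$. Everywhere else, including at $h$, it lies in the cell of $x(h)$ and has directions $s$.

Next, we find a finite chain
$$t_{j-1}=\tau_0<h_0<\tau_1<\dots<h_{r-1}<\tau_r=t_j$$
with $h_i-\tau_i<\delta(\tau_i)$ and $\tau_{i+1}-h_i<\delta(\tau_{i+1})$. Let $\tau^*$ be the supremum of the last points of such chains starting at $t_{j-1}$. A chain ending at $\tau\in(\tau^*-\delta(\tau^*),\tau^*)$ extends to $\tau^*$, by choosing $h$ just above $\tau$. So $\tau^*$ is attained. If $\tau^*<t_j$, the chain extends to a slightly larger $\tau'$, by choosing $h$ just below $\tau'$. Hence $\tau^*=t_j$.

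Join the replacements along this chain. The resulting curve has all the required properties, except that it may have corners at the $h_i$.

Near such a time $h$, the curve lies in a single cell, and we work in that cell's Nash coordinates. Let $b^-$ and $b^+$ be the one-sided velocities. Both map to vectors in $\mathbb R^n$ with signs $s$, and so does the whole segment between them. The same holds for nearby positions and velocities, because the steady coordinates are constant on the cell and the other sign conditions are open.

On $[h-\eta,h+\eta]$, replace the curve by its interpolating cubic in these coordinates. As $\eta\to0$, the three vectors in (5) tend to $b^-$, $(b^-+b^+)/2$, and $b^+$. For small $\eta$, the cubic therefore stays in the cell and has directions $s$. This removes the corner. □

**Proof of Theorem 9:** We check the hypotheses of Lemma 8.

Fix a sequence and a formula of the language of ordered fields with parameters. Consider the statement that, for some values of the parameters, landmarks, and times, the formula defines the graph of a $C^1$ run realizing the sequence. This is a first-order sentence, so it can be decided. By Lemma 11, trying all pairs of sequences and formulas enumerates exactly the realizable sequences.

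Now consider $P_0Q$. Given values for the landmarks and the constant variables, let $A_Q$ be the set of points that satisfy the constraints and have the magnitudes of $Q$. We claim that $P_0Q$ is realizable exactly when there are admissible such values, and vectors $p,v$, for which:

1. $p$ satisfies the constraints and has the magnitudes of $P_0$, and the signs of $v$ are the directions of $P_0$;
2. $S(A_Q,p,v)$ contains arbitrarily small points $(\theta,y,w)$ in which the signs of $y$ are the directions of $Q$.

Necessity follows from (6), and sufficiency from $(*)$. The criterion is a first-order sentence, so it is decidable. □

### 4.3 Monotonic Function Constraints

**Theorem 12:** The vocabulary {$M^+$, $M^-$, *minus*, *constant*} has a sound and complete simulator.

**Proof:** By Lemma 8, it is enough to decide whether a given sequence $P_0Q_1\dots Q_kP_k$ is realizable. Introduce unknowns for the finite landmarks and for the value $p_j^Y$ of each variable $Y$ at $t_j$. Impose the following conditions.

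1. The landmarks are correctly ordered, the landmark 0 has value zero, and $p_j^Y$ has the magnitude given in $P_j$. Each variable declared constant is steady in every state, at its named landmark if it has one.
2. The sign of $p_j^Y-p_{j-1}^Y$ is the direction of $Y$ in $Q_j$. Its directions in $P_{j-1}$ and $P_j$ are either this direction or *std*. The numbers strictly between the two values, or their common value if they are equal, have the magnitude given in $Q_j$.
3. In every state, the two variables of an $M^+$ constraint have equal directions, and those of an $M^-$ or *minus* constraint have opposite directions.
4. For a constraint relating $Y$ and $Z$, consider the pairs $(p_j^Y,p_j^Z)$ together with its correspondences. For *minus*, each pair has sum zero. For $M^+$ (respectively $M^-$), the pairs form the graph of a strictly increasing (respectively decreasing) function on a finite set.

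These conditions are necessary, and their solvability is decidable by Tarski's theorem. To prove sufficiency, put $t_j=j$ and treat each connected component of the constraint graph separately. Choose a variable $X$ in the component. If all $p_j^X$ are equal, conditions 2 and 4 make every variable of the component steady throughout, and we use constant functions.

Otherwise, interpolate the $p_j^X$ by a piecewise cubic $\xi(t)$ whose derivative at $t_j$ is $\eta$, $0$, or $-\eta$, according to the direction in $P_j$. By (5) and condition 2, $\xi$ has the directions prescribed for $X$ when $\eta>0$ is small.

For each $Y$ in the component, including $X$, condition 4 makes $p_j^X\mapsto p_j^Y$ a well-defined strictly monotone map. Interpolate it by a piecewise cubic $g_Y$, using slope $\eta$ at every node if the map is increasing, and $-\eta$ if it is decreasing. For a common small $\eta$, no $g_Y'$ vanishes. Set $Y(t)=g_Y(\xi(t))$.

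Conditions 1–3 give the prescribed states. The *minus* constraints hold because the interpolation commutes with negation. For a monotonic constraint $Z=f(Y)$, take $f=g_Z\circ g_Y^{-1}$ on the range of $Y$.

It remains to satisfy the correspondences of the monotonic constraints, in both the constant and the nonconstant case. By condition 2, a landmark in the range of $Y$ is one of the $p_j^Y$, so condition 4 makes its correspondence hold. The other correspondences lie outside that range and are consistently ordered, again by condition 4. We can extend $f$ through them as a $C^1$ function whose derivative has the required sign. □

### 4.4 The Classification

**Theorem 13:** With the definitions of Section 2, a vocabulary has a sound and complete single-region simulator if and only if it is contained in {*add*, *mult*, *minus*, *constant*} or in {$M^+$, $M^-$, *minus*, *constant*}.

**Proof:** Theorems 9 and 12 give the simulators. Any other vocabulary contains either *derivative* or one of the four pairs in Theorem 4. It is therefore excluded by Theorem 1 or Theorem 4. □

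## 5. Conclusion

Of the 128 vocabularies, 28 admit sound and complete simulation in a single operating region, and 100 do not. There are exactly five minimal vocabularies of the second kind: *derivative* alone, and the four pairs of a monotonic constraint with *add* or *mult*. In particular, among the four types in the single-region theorem of Yılmaz and Say, *derivative* is both necessary and sufficient for impossibility.

The classification depends on the conventions of Section 2. Theorem 4 uses variables that rest and later move again, so its proof does not apply if variables must be analytic. Theorem 1 is unaffected by that restriction, since all solutions of its models are analytic. The positive results do not cover limit states at infinite time or the creation of new landmarks.

The simulator of Theorem 9 comes with no useful time bound. It lists exactly the genuine nodes, as the specification demands, but we have not shown that one can decide whether a given sequence will appear in its list. That question remains open for models combining *add* and *mult*.
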